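\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\TS}{\mathcal{T}_{SAL}}
\newcommand{\Qh}{\hat{Q}^*}

\title{Smoothing Advantage Learning Is a Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing advantage learning (SAL) widens the action gaps of value iteration
while keeping the optimal state values and the ranking of actions. Its operator
need not contract the maximum norm, and its convergence has been proved by
expanding each iterate over the whole history of the iteration. In this paper
we replace that analysis by a single one-step inequality. The inequality shows
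that the SAL operator is a contraction in a norm with an explicit unit ball,
after which it only remains to check the fixed point. This proves the
convergence theorem of Gan, Zhang and Tan for every initial function and all
admissible parameters, without case distinctions and with a geometric rate.
The same inequality gives a corrected form of their performance bound for
approximate SAL, and two examples show that a correction is needed.
\end{abstract}

\section{Introduction}

A greedy policy is only as reliable as the action values behind it. When two
actions have nearly equal values, a small estimation error can reverse their
order. Advantage learning (AL) \citep{Bai,Bel} counters this by lowering the
values of non-greedy actions at every update.

Several algorithms build on this idea. Generalized value iteration \citep{Koz}
and Munchausen value iteration \citep{Vie} use a soft maximum. Smoothing
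advantage learning (SAL) \citep{Gan} combines the advantage term with a relaxed
Bellman update. The main theorem about SAL, Theorem 3.1 of \citet{Gan}, states
that its iterates converge to the optimal action-value function with every
action gap multiplied by the same constant.

For ordinary value iteration, such a theorem is proved by checking that the
operator is a contraction and exhibiting its fixed point. However, the AL
operator is in general not a contraction in the maximum norm \citep{Bel}. The
proofs known to us that identify its limit, or that of SAL, therefore unroll the
iteration and study an auxiliary sequence with time-dependent weights
\citep{Koz,Gan}.

We show that the ordinary proof works once distance is measured suitably. The
idea is to split the difference of two action-value functions into an arbitrary
part and a part generated by a function of the state alone. One SAL update
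shrinks the first part by a constant factor. In the second part, the advantage
coefficient cancels. The entire proof is in Appendices \ref{a1} and \ref{a2},
and the only outside fact it uses is the Bellman optimality equation. We then
apply the same estimate to approximate SAL and compare our argument with the
earlier ones.

\section{Background}

\subsection{Notation and Basic Definitions}

Consider a Markov decision process (MDP) with finite state and action spaces
$\mathcal{S}$ and $\mathcal{A}$, transition probabilities $P(s'|s,a)$, reward
$R(s,a)$ and discount factor $\gamma\in[0,1)$. We write $\|\cdot\|$ for the
maximum norm and set $V_{\max}=\|R\|/(1-\gamma)$.

A \emph{state function} $u:\mathcal{S}\to\mathbb{R}$ is also regarded as a
function of $(s,a)$ that is constant in $a$. We put
$Pu(s,a)=\sum_{s'}P(s'|s,a)u(s')$, so that $\|Pu\|\le\|u\|$. For functions
$Q,Q',Q_k,\dots$ on $\mathcal{S}\times\mathcal{A}$, the symbols
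$V,V',V_k,\dots$ denote their maxima over actions. Taking maxima is
non-expansive:
\begin{equation}\label{max}
\|V-V'\|\le\|Q-Q'\|.
\end{equation}

\subsection{The Bellman operator}

The optimal Bellman operator is $\T Q=R+\gamma PV$. Its unique fixed point is
the optimal action-value function $Q^*$, so $Q^*=R+\gamma PV^*$. For a policy
$\pi$, let $\pi Q(s)=\sum_a\pi(a|s)Q(s,a)$. The action-value function of $\pi$
satisfies $Q^\pi=R+\gamma P\pi Q^\pi$. Both $\|Q^*\|$ and $\|V^*\|$ are at most
$V_{\max}$ \citep{Put}.

\subsection{The Advantage Learning operator and its Smoothing}

The SAL operator of \citet{Gan} is
\[
\TS Q=(1-\omega)Q+\omega\T Q+\alpha(Q-V).
\]
The choice $\omega=1$ gives AL, and $\alpha=0$ gives the smoothed Bellman
operator studied by \citet{Smi}. Throughout, the parameters lie in the range
considered by \citet{Gan},
\begin{equation}\label{range}
0\le\alpha<\omega<\frac{2}{1+\gamma},
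\end{equation}
and we use their constants
\[
\lambda=1-\omega+\alpha,\qquad \xi=|1-\omega|+\omega\gamma,\qquad
A_k=\frac{1-\lambda^k}{1-\lambda}.
\]
Here $|\lambda|<1$ because $0<\omega-\alpha<2$, and
$\xi=\max\{1-\omega(1-\gamma),\ \omega(1+\gamma)-1\}<1$. Their theorem also
mentions the weighted averages
\[
B_k=\frac1{A_k}\sum_{j=0}^{k-1}\lambda^{k-1-j}V_j\qquad(k\ge1)
\]
of the state values of the iterates.

\begin{definition}[\textbf{All-preserving}; \citealp{Gan}]
An operator is all-preserving if, from every initial function, its iterates
converge to a limit $\Qh$ such that $\max_a\Qh(s,a)=V^*(s)$, and such that
$Q^*(s,a)\ge Q^*(s,b)$ implies $\Qh(s,a)\ge\Qh(s,b)$.
\end{definition}

\begin{definition}[\textbf{Gap-increasing}; \citealp{Bel}]
An operator is gap-increasing if, from every initial function, its iterates
satisfy $\liminf_k(V_k-Q_k)\ge V^*-Q^*$ pointwise.
\end{definition}

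\section{Methods}

We first study a single update, and then derive convergence and error
propagation from it. Theorems \ref{main}--\ref{err} carry the same numbers as
their counterparts in \citet{Gan}.

\subsection{The Contraction Property of SAL}

For a state function $u$, define
\[
Lu=\omega\gamma Pu-\alpha u .
\]
The map $L$ is linear, and collecting terms in the SAL operator gives
\begin{equation}\label{form}
\TS Q=\omega R+\lambda Q+LV .
\end{equation}
Estimating Eq.~\eqref{form} term by term only gives the Lipschitz constant
$|\lambda|+\omega\gamma+\alpha$, which is $\gamma+2\alpha$ for AL. We do better
by measuring a term $Lu$ through the size of $u$. Fix any $\rho$ with
$\max\{|\lambda|,\xi\}<\rho<1$, and let
\[
K=\{\,e+Lu:\ \|e\|\le\rho-\xi,\ \|u\|\le1\,\},
\]
where $e$ ranges over functions of $(s,a)$ and $u$ over state functions.

\begin{lem}[\textbf{Contraction}]\label{step}
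If $Q-Q'=e+Lu$, then there is a state function $u'$ with
\begin{equation}\label{key}
\TS Q-\TS Q'=\lambda e+Lu',\qquad \|u'\|\le\xi\|u\|+\|e\| .
\end{equation}
In particular, for $c\ge0$, if $Q-Q'\in cK$ then $\TS Q-\TS Q'\in\rho cK$.
\end{lem}

See Appendix \ref{a1} for the proof.

The set $K$ is compact, convex and symmetric, and it contains a ball around the
origin. It is thus the unit ball of a norm, and the lemma says that $\TS$ is a
$\rho$-contraction in that norm. The norm depends on the transition
probabilities but not on the reward.

\subsection{Convergence of SAL}

The main theorem now reduces to checking a fixed point.

\begin{thm}[\textbf{Convergence}]\label{main}
Assume Eq.~\eqref{range}. For any $Q_0$, the iterates $Q_{k+1}=\TS Q_k$ satisfy
\[
\lim_{k\to\infty}Q_k=\Qh:=\frac{\omega Q^*-\alpha V^*}{\omega-\alpha},
\qquad\lim_{k\to\infty}B_k=V^* .
\]
At every state, $\Qh$ and $Q^*$ have the same set of maximizing actions, and
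$\TS$ is all-preserving. Moreover, whenever $\max\{|\lambda|,\xi\}<\rho<1$,
\begin{equation}\label{rate}
\|Q_k-\Qh\|\le\Big(1+\frac{\omega\gamma+\alpha}{\rho-\xi}\Big)\rho^k\,
\|Q_0-\Qh\| .
\end{equation}
\end{thm}

See Appendix \ref{a2} for the proof.

This is the full statement of \citet{Gan}, with the rate \eqref{rate} added.
The cases $\omega>1$, $\alpha>1$ and $\lambda<0$ need no separate treatment.

\begin{remark}
No rate below $\max\{|\lambda|,\xi\}$ holds for all MDPs. Take zero rewards, two
states, and two actions that both move to the other state. Each update
multiplies the difference of the two action values at a state by $\lambda$. It
multiplies the constant function by $1-\omega+\omega\gamma$, and the state
function $(1,-1)$ by $1-\omega-\omega\gamma$. One of these last two factors has
modulus $\xi$.
\end{remark}

The description of the action gap can be read off from the limit.

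\begin{thm}[\textbf{Action gap}]\label{gap}
Under Eq.~\eqref{range}, $V^*-\Qh=\frac{\omega}{\omega-\alpha}(V^*-Q^*)$. The
operator $\TS$ is gap-increasing, and the gap $V^*-\Qh$ is non-increasing in
$\omega$ and non-decreasing in $\alpha$.
\end{thm}

The proof is also in Appendix \ref{a2}.

\subsection{Performance Bound for Approximate SAL}

Nothing above depends on this subsection, which gives a second use of
Eq.~\eqref{key}. Following \citet{Gan}, approximate SAL is the iteration
\begin{equation}\label{asal}
Q_0=0,\qquad Q_{k+1}=\TS Q_k+\omega\epsilon_k,
\end{equation}
where the errors $\epsilon_k$ are functions of $(s,a)$. Write
$E_k=\sum_{j<k}\lambda^{k-1-j}\epsilon_j$, so that $E_0=0$.

\begin{thm}[\textbf{Error propagation}]\label{err}
Assume Eq.~\eqref{range}, and let $\pi_k$ be greedy for the iterate $Q_k$ of
Eq.~\eqref{asal}. Then
\[
\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma}{(1-\gamma)A_{k+1}}
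\Big[\sum_{i=0}^k\xi^i\big(|\lambda|^{k-i}V_{\max}+\omega\|E_{k-i}\|\big)
+(1-\omega)\|E_k\|\Big].
\]
\end{thm}

See Appendix \ref{a3} for the proof.

\begin{remark}\label{printed}
The bound printed as Theorem 3.3 of \citet{Gan} differs in two places. It omits
the term $(1-\omega)\|E_k\|$, and it has $\lambda^{k-i}V_{\max}$ in place of
$|\lambda|^{k-i}V_{\max}$. It follows from ours when $1\le\omega\le1+\alpha$,
which includes AL. Appendix \ref{a4} shows that it is false whenever $\omega<1$
and $\gamma>0$, and that it can fail for $\omega>1+\alpha$ even without
approximation errors.
\end{remark}

\section{Comparison with Earlier Proofs}

The closest earlier proof is that of \citet{Koz}, who found the limit $\Qh$ for
$\omega=1$. Their theorem also covers soft maxima and $\alpha=1$, which we do
not treat. In the manner of \citet{Aza}, they proceed in four stages:
\begin{enumerate}
\item introduce an auxiliary sequence $q_k$ and express $Q_k$ through $q_k$,
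$q_{k-1}$, the weights $A_k$ and the initial function;
\item derive a time-dependent inequality of the form
$A_{k+1}\|q_{k+1}-Q^*\|\le\gamma A_k\|q_k-Q^*\|+C\alpha^k$;
\item show that this inequality forces $q_k$ to converge;
\item pass to the limit in the expression for $Q_k$.
\end{enumerate}
\citet{Gan} likewise begin by expanding the iterate, in their case through the
averages $B_k$. (We rely here on their main text, and have not consulted the
part of their appendix that gives the details.) The argument of \citet{Bel} is
different and applies to a larger class of operators. For AL, however, it gives
$V_k\to V^*$ without identifying the limit of $Q_k$.

Our proof of Theorem \ref{main} has no auxiliary sequence, no formula for the
$k$-th iterate and no recursion with a forcing term. Its central estimate does
not mention the iteration or the optimal values. The averages $B_k$ appear only
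at the end, because the theorem makes a claim about them.

Several ingredients have precedents. Moving an action-independent term through
the maximum is also the mechanism behind the expansions above, and
Eq.~\eqref{key} can be seen as their one-step counterpart for differences. The
term $Lu$ resembles the potential-based shaping of \citet{Ng}. Adapting a norm
to an iteration is classical \citep{Rota}, and \citet{Lee} obtains such norms
for $Q$-learning from bounds on a joint spectral radius. What we add is the
explicit set $K$, whose contraction can be checked directly.

\section{Conclusion}

We have shown that the SAL operator, and hence the AL operator, is a contraction
in an explicit norm. Its convergence, the form of its limit and the
all-preserving property then follow as they would for ordinary value iteration.
The same one-step estimate controls the propagation of errors and corrects the
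published performance bound.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{step}}\label{a1}

By Eq.~\eqref{form},
$\TS Q-\TS Q'=\lambda(e+Lu)+L(V-V')=\lambda e+Lu'$, where
\[
u'=\lambda u+V-V'=(1-\omega)u+(V+\alpha u-V').
\]
Since $u$ does not depend on the action, $V+\alpha u$ is the maximum of
$Q+\alpha u$ over actions. Eq.~\eqref{max} therefore gives
\[
\|V+\alpha u-V'\|\le\|Q+\alpha u-Q'\|=\|e+\omega\gamma Pu\|
\le\|e\|+\omega\gamma\|u\|,
\]
and Eq.~\eqref{key} follows. If $\|e\|\le c(\rho-\xi)$ and $\|u\|\le c$, then
$\|\lambda e\|\le\rho c(\rho-\xi)$ and $\|u'\|\le\xi c+c(\rho-\xi)=\rho c$.
\qed

\subsection{Proof of Theorems \ref{main} and \ref{gap}}\label{a2}

First, we check the fixed point. The definition of $\Qh$ can be written as
\begin{equation}\label{stretch}
\Qh=V^*+\frac{\omega}{\omega-\alpha}(Q^*-V^*).
\end{equation}
The factor is positive, so at each state $\Qh$ ranks the actions exactly as
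$Q^*$ does, has the same maximizers, and has maximum $V^*$. Hence $\T\Qh=Q^*$
and
\[
\TS\Qh=\lambda\Qh+\omega Q^*-\alpha V^*=(\lambda+\omega-\alpha)\Qh=\Qh .
\]

Second, we iterate the lemma. Taking $u=0$ shows that $Q_0-\Qh\in cK$ for
$c=\|Q_0-\Qh\|/(\rho-\xi)$. By Lemma \ref{step}, $Q_k-\Qh\in\rho^kcK$. Every
element of $K$ has maximum norm at most $\rho-\xi+\omega\gamma+\alpha$, which
gives Eq.~\eqref{rate}. Thus $Q_k\to\Qh$, and $\TS$ is all-preserving.

Last, Eqs.~\eqref{max} and \eqref{rate} give $\|V_j-V^*\|\le C\rho^j$ for a
constant $C$. So $A_k\|B_k-V^*\|\le Ck\rho^{k-1}\to0$, while
$A_k\to1/(1-\lambda)>0$. Hence $B_k\to V^*$, and Theorem \ref{main} is proved.

Theorem \ref{gap} follows from $V_k-Q_k\to V^*-\Qh$ and Eq.~\eqref{stretch},
because the factor $1/(1-\alpha/\omega)$ is at least $1$ and increases with
$\alpha/\omega$. \qed

\subsection{Proof of Theorem \ref{err}}\label{a3}

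First, we compare $Q_k$ with
\[
Q'_k=(1-\lambda^k)\Qh=A_k(\omega Q^*-\alpha V^*)=A_k(\omega R+LV^*).
\]
As $1-\lambda^k\ge0$, we have $V'_k=(1-\lambda^k)V^*$. Together with
$A_{k+1}=1+\lambda A_k$, Eq.~\eqref{form} gives
$\TS Q'_k=Q'_{k+1}-\lambda^kLV^*$, and so
\[
Q_{k+1}-Q'_{k+1}=(\TS Q_k-\TS Q'_k)+\omega\epsilon_k-\lambda^kLV^* .
\]
Since $Q_0=Q'_0=0$ and $E_{k+1}=\lambda E_k+\epsilon_k$, induction with
Eq.~\eqref{key} yields $Q_k-Q'_k=\omega E_k+Lu_k$ with $\|u_k\|\le d_k$, where
$d_0=0$ and
\[
d_{k+1}=\xi d_k+\omega\|E_k\|+|\lambda|^kV_{\max}
=\sum_{i=0}^k\xi^i\big(|\lambda|^{k-i}V_{\max}+\omega\|E_{k-i}\|\big).
\]

Second, put $q=(A_kQ^*+E_k+\gamma Pu_k)/A_{k+1}$. Then $Q_k$ differs from
$\omega A_{k+1}q$ by a state function, and $\omega A_{k+1}>0$, so $\pi_k$ is
greedy for $q$. Using $A_{k+1}-A_k=\lambda^k$ and
$\xi\ge(1-\omega)\gamma+\omega\gamma=\gamma$, we get
\[
A_{k+1}\|q-Q^*\|\le|\lambda|^kV_{\max}+\|E_k\|+\gamma d_k
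\le d_{k+1}+(1-\omega)\|E_k\| .
\]

Last, we use the standard argument for greedy policies \citep{SY}. Greediness
gives $0\le V^*-\pi_kQ^*\le2\|q-Q^*\|$. Taking norms in
\[
Q^*-Q^{\pi_k}=\gamma P(V^*-\pi_kQ^*)+\gamma P\pi_k(Q^*-Q^{\pi_k})
\]
then gives $\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma}{1-\gamma}\|q-Q^*\|$. \qed

\subsection{Examples for Remark \ref{printed}}\label{a4}

\paragraph{The additional term.}
Let $0\le\alpha<\omega<1$ and $\gamma>0$. Take one state and two actions with
rewards $1$ and $0$. Given $k\ge1$, let $\epsilon_j=0$ for $j<k-1$ and
$\epsilon_{k-1}=\frac12A_{k+1}(-1,1)$. The difference $g_j=Q_j(a_1)-Q_j(a_2)$
obeys
\[
g_{j+1}=\lambda g_j+\omega\big(1+\epsilon_j(a_1)-\epsilon_j(a_2)\big),
\]
so $g_k=\omega(A_k-A_{k+1})=-\omega\lambda^k<0$. Thus $\pi_k$ picks the action
with reward $0$, and $\|Q^*-Q^{\pi_k}\|=\gamma/(1-\gamma)$. As $k\to\infty$,
the printed bound tends to the smaller number $\omega\gamma/(1-\gamma)$. The
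bound of Theorem \ref{err} tends to exactly $\gamma/(1-\gamma)$.

\paragraph{The sign of $\lambda$.}
Let $\alpha=0$, $\omega=3/2$, $\gamma=1/100$ and all $\epsilon_j=0$, so that
$\lambda=-1/2$ and $\xi=0.515$. Take four states $x_+,x_-,y,z$ and two actions.
In $x_\pm$, both actions pay $\pm1$ and lead to $x_\mp$. In $y$, both pay $0$
and lead to $z$. In $z$, action $a_1$ pays $r=\Delta-2\gamma/(1+\gamma)$ and
leads to $x_+$, while $a_2$ pays $0$ and leads to $x_-$. Since
$V^*(x_\pm)=\pm1/(1+\gamma)$, we have $Q^*(z,a_1)-Q^*(z,a_2)=\Delta$.

Put $v_j=V_j(x_+)=-V_j(x_-)$ and $g_j=Q_j(z,a_1)-Q_j(z,a_2)$. Then
$v_{j+1}=\omega-\xi v_j$ and $g_{j+1}=\lambda g_j+\omega(r+2\gamma v_j)$, whence
\[
v_k=\frac{1-(-\xi)^k}{1+\gamma},\qquad
g_k=(1-\lambda^k)\Delta+\frac{2\big((-\xi)^k-\lambda^k\big)}{1+\gamma}.
\]
Take $k$ large and odd, and $\Delta=1.9\,\xi^k$. Then $\|R\|=1$ and $g_k<0$. So
$\pi_k$ picks $a_2$ in $z$, and $Q^*-Q^{\pi_k}$ equals $1.9\,\gamma\xi^k$ in
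$y$. The printed bound is
\[
\Big(\frac{2\omega\xi}{(1-\gamma)^2(\xi-\lambda)}+o(1)\Big)\gamma\xi^k
<1.6\,\gamma\xi^k .
\]

\end{document}
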